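# Regret Bounds for Online Aggregative Games Over Time-Varying Unbalanced Digraphs: A Counterexample and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zuo and Deng state dynamic regret and constraint violation bounds for a push-sum mirror descent algorithm in strongly monotone online aggregative games with coupled constraints. We show that their theorem is false as stated: both quantities can grow linearly in a time-invariant two-player game. We then give short, self-contained proofs of two corrected statements, under their assumptions on the game, the mirror maps and the network. First, their algorithm obeys the bounds after one term is added, which measures how strongly the coupled constraint binds. This recovers their theorem under a smallness condition on the multipliers that their proof uses implicitly. Second, a different push-sum algorithm attains the bounds exactly as stated, relative to variational equilibria with uniformly bounded multipliers.**

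## I. INTRODUCTION

In an aggregative game (AG), the cost of each player depends on its own decision and on an aggregate of all decisions. Markets and shared networks are typical examples. In an online AG, the costs and the shared constraints change at every round and are disclosed after play. The players try to follow a moving generalized Nash equilibrium (GNE) by exchanging messages with their neighbors.

Distributed tracking of GNEs was studied in [2] for fixed constraints and in [3] for time-varying ones. Zuo and Deng [1] treated AGs over time-varying unbalanced digraphs, using a primal-dual scheme close to that of [3] and a push-sum dual update close to that of [4]. The related results in [5], [6] bound static regret, which is a different benchmark. We know of no proof of the main theorem of [1] other than the original one, and of no earlier correction.

This paper set out to simplify that proof. The theorem turns out to be false, so it has no proof at its stated strength. We prove the following instead.

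- Both bounds of [1, Theorem 1] fail for a quadratic game that has a unique GNE and satisfies Slater's condition (Proposition 1).
- Under the assumptions of [1], the unchanged algorithm satisfies the bounds with one extra term, which cannot be removed (Theorem 1). The term is harmless under the hypothesis that the proof in [1] uses implicitly. Our proof needs no dual comparator and no separate analysis of the constraint violation.
- A blocked penalty algorithm satisfies both bounds with no extra term, if the benchmark is the variational GNE and its multipliers are uniformly bounded (Theorem 2). The constraints may bind and may vary arbitrarily in time.

The tools are known. Lemma 1 is the perturbed push-sum estimate of [7], and Lemma 2 is the standard path-length estimate of online mirror descent (see [8], [9]). We prove both in full. Push-sum weights are used to build Lyapunov functions in [10]. Holding a decision fixed while communicating appears in [11], [12]. Multipliers proportional to the current violation appear in [13], and growing penalties for games in [14].

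Section II fixes the setting. Section III gives the algorithms and the corrected statements. Section IV contains the counterexample, and Section V concludes.

## II. PRELIMINARIES AND FORMULATION

### A. Preliminaries

*a) Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $[\cdot]_+$ is the componentwise positive part. For a family of vectors $p=(p^1,\dots,p^N)$ and an $N\times N$ matrix $A$, put
$$|p|=\sum_i\|p^i\|,\qquad \bar p=\frac1N\sum_ip^i,\qquad (Ap)^i=\sum_j[A]_{ij}p^j .$$
The letter $C$ denotes constants that may change from line to line. They depend only on the constants in the assumptions and on the maps $\psi_i$ below, and never on the horizon or the stepsizes.

*b) Bregman Divergence:* Player $i$ has a decision set $\Omega_i\subset\mathbb R^n$ and a differentiable, $\kappa$-strongly convex function $\varphi_i$ on it. Let
$$D_i(x,y)=\varphi_i(x)-\varphi_i(y)-\langle\nabla\varphi_i(y),x-y\rangle .$$
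On $\Omega=\prod_i\Omega_i$, put $D(x,y)=\sum_iD_i(x^i,y^i)$, so that $D(x,y)\ge\frac\kappa2\|x-y\|^2$.

*Assumption 1:* On $\Omega_i$, the function $D_i$ is $l_D$-Lipschitz in its first argument and convex in its second.

Thus $D$ is Lipschitz in its first argument with constant $L=\sqrt Nl_D$.

### B. Problem Formulation

At round $t$, player $i$ picks $x_t^i\in\Omega_i$. It then learns its cost $f_t^i(x)=J_t^i(x^i,\sigma(x))$ and its constraint function $g_t^i:\Omega_i\to\mathbb R^m$. Here $\sigma(x)=\frac1N\sum_i\psi_i(x^i)$, and each $\psi_i$ is differentiable and $l_\psi$-Lipschitz. The coupled constraint is $g_t(x):=\sum_ig_t^i(x^i)\le0$. Write
$$\nabla J_t^i(x^i,\nu)=\partial_1J_t^i(x^i,\nu)+\tfrac1N\nabla\psi_i(x^i)^T\partial_2J_t^i(x^i,\nu).$$
The pseudo-gradient $F_t(x)$ has blocks $\nabla J_t^i(x^i,\sigma(x))=\nabla_{x^i}f_t^i(x)$.

*Assumption 2:* Each $\Omega_i$ is nonempty, convex and compact. We write $r$ for the diameter of $\Omega$.

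*Assumption 3:* For all $i$ and $t$:

(i) $f_t^i$ and the components of $g_t^i$ are convex and differentiable in $x^i$;

(ii) $\nabla J_t^i(x^i,\cdot)$ is $l$-Lipschitz;

(iii) $F_t$ is $\mu$-strongly monotone on $\Omega$;

(iv) $\|g_t^i\|\le B_g$, $\|\nabla g_t^i\|\le C_g$ and $\|\nabla_{x^i}f_t^i\|\le C_j$ on $\Omega$.

*Assumption 4:* The weight matrices $A_t$ are nonnegative and column-stochastic. Their diagonal entries, and their entries on edges of the graph at time $t$, are at least $\varpi\in(0,1)$. The union of any $B$ consecutive graphs is strongly connected.

These are the assumptions of [1], with Assumption 1 read on the decision sets. The bounds in (iv) are stated in [1, Section III-A].

A GNE is a feasible point at which no player gains from a feasible unilateral change. Fix a GNE $x_t^*$ of each round, and let $V_T=\sum_{t=1}^T\|x_{t+1}^*-x_t^*\|$. The dynamic regret and the constraint violation are
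$$Reg_i(T)=\sum_{t=1}^T\big(f_t^i(x_t^i,x_t^{-i*})-f_t^i(x_t^*)\big),\qquad Rg(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$

Let $\rho_t\ge0$ be the least number such that
$$\langle F_t(x_t^*),x_t^*-x\rangle\le\rho_t\|x-x_t^*\|\qquad\text{for all }x\in\Omega. \tag{1}$$
It vanishes exactly when $x_t^*$ is also an equilibrium of the game without the coupled constraint.

The next assumption is not needed for the estimate in Theorem 1, but it is needed for Theorem 2.

*Assumption 5:* There are $\lambda_t^*\in\mathbb R_+^m$ with $\|\lambda_t^*\|\le\Lambda$, $\langle\lambda_t^*,g_t(x_t^*)\rangle=0$ and
$$\langle F_t(x_t^*)+\nabla g_t(x_t^*)^T\lambda_t^*,\;x-x_t^*\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{2}$$

This says that $x_t^*$ is the variational GNE and that its multipliers are bounded. The variational GNE has this property when Slater's condition holds with a margin independent of $t$. From (2), we get $\rho_t\le\sqrt NC_g\|\lambda_t^*\|$ and, by convexity of $g_t$,
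$$\langle F_t(x_t^*),x_t^*-x\rangle\le\langle\lambda_t^*,g_t(x)\rangle\le\Lambda\|[g_t(x)]_+\|. \tag{3}$$

## III. MAIN RESULTS

### A. Distributed Online Learning Algorithms

Throughout, $\alpha_t,\gamma_t\in(0,1]$ are non-increasing stepsizes. The first algorithm is that of [1].

**Algorithm 1 (push-sum mirror descent [1]).** Start from $x_0^i\in\Omega_i$, $w_0^i=1$, $u_0^i=0$ and $s_0^i=\psi_i(x_0^i)$. For $t\ge0$, put
$$w_{t+1}=A_tw_t,\quad \hat u_{t+1}=A_tu_t,\quad \tilde u_{t+1}^i=\frac{\hat u_{t+1}^i}{w_{t+1}^i},\quad \hat\sigma_{t+1}^i=\frac{(A_ts_t)^i}{w_{t+1}^i},$$
and update
$$\begin{aligned}
h_t^i&=\nabla J_t^i(x_t^i,\hat\sigma_{t+1}^i)+\gamma_t\nabla g_t^i(x_t^i)^T\tilde u_{t+1}^i,\\
z_{t+1}^i&=\arg\min_{x\in\Omega_i}\{\alpha_t\langle h_t^i,x\rangle+D_i(x,x_t^i)\},\\
y_{t+1}^i&=g_t^i(x_t^i)+\nabla g_t^i(x_t^i)(z_{t+1}^i-x_t^i),\\
u_{t+1}^i&=[(1-\gamma_t^2)\hat u_{t+1}^i+\gamma_ty_{t+1}^i]_+,\\
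x_{t+1}^i&=(1-\alpha_t)x_t^i+\alpha_tz_{t+1}^i,\\
s_{t+1}^i&=(A_ts_t)^i+\psi_i(x_{t+1}^i)-\psi_i(x_t^i).
\end{aligned}$$

Define
$$S_T=\frac{V_T+1}{\alpha_T^2}+\sum_{t=1}^T(\alpha_t+\gamma_t).$$
The assertion of [1, Theorem 1] is that, under Assumptions 1–4, Algorithm 1 satisfies
$$Reg_i(T)\le\mathcal O\big(\sqrt{TS_T}\big), \tag{4}$$
$$Rg(T)\le\mathcal O\bigg(\frac1{\gamma_T}\sqrt{S_T\Big(1+\sum_{t=1}^T\gamma_t^2\Big)}\bigg). \tag{5}$$

The obstacle is that the effective multiplier $\gamma_t\tilde u_{t+1}^i$ is capped by a constant that does not depend on the costs. The second algorithm removes this cap. It also computes each multiplier from the constraint of a single round.

**Algorithm 2 (blocked push-sum penalty method).** Start from $\xi_1^i\in\Omega_i$ and $t_1=1$. For $k\ge1$, let
$$a_k=\alpha_{t_k},\qquad \tau_k=\lceil a_k^{-1/2}\rceil,\qquad t_{k+1}=t_k+\tau_k .$$
In block $k$, which consists of the rounds $t_k\le t<t_{k+1}$, player $i$ does the following.

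1. It plays $x_t^i=\xi_k^i$ in every round.
2. After the first play it sets $p^i=(\psi_i(\xi_k^i),g_{t_k}^i(\xi_k^i))$ and $w^i=1$. In each round of the block it takes one step $p\leftarrow A_tp$, $w\leftarrow A_tw$.
3. At the end of the block it reads off $(\nu^i,G^i)=p^i/w^i$ and sets
$$\begin{aligned}
\lambda^i&=[G^i]_+/a_k,\\
h_k^i&=\nabla J_{t_k}^i(\xi_k^i,\nu^i)+\nabla g_{t_k}^i(\xi_k^i)^T\lambda^i,\\
\xi_{k+1}^i&=\arg\min_{x\in\Omega_i}\{a_k^{3/2}\langle h_k^i,x\rangle+D_i(x,\xi_k^i)\}.
\end{aligned}$$

Algorithm 2 uses one exchange per round, with messages of the same size as in Algorithm 1. The players need not know $T$, $B$ or $\Lambda$.

### B. Performance Analysis

We begin with the two standard estimates.

*Lemma 1:* Suppose Assumption 4 holds. Let $w_0^i=1$, $w_{t+1}=A_tw_t$ and $p_{t+1}=A_tp_t+e_{t+1}$. There are $\delta,\eta\in(0,1)$, depending only on $N,B,\varpi$, such that $w_t^i\ge\delta$ and
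$$\sum_i\Big\|\frac{(A_tp_t)^i}{w_{t+1}^i}-\bar p_t\Big\|\le C\Big(\eta^t|p_0|+\sum_{s=1}^t\eta^{t-s}|e_s|\Big).$$

*Proof:* See Appendix A. ∎

*Lemma 2:* Suppose Assumptions 1 and 2 hold. Let $\beta_k,\tau_k>0$ and $\theta_k\in(0,1]$ be such that $q_k=\tau_k/(\theta_k\beta_k)$ is non-decreasing. For $x_1\in\Omega$ and arbitrary vectors $h_k$, let
$$z_{k+1}=\arg\min_{x\in\Omega}\{\beta_k\langle h_k,x\rangle+D(x,x_k)\},\qquad x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}.$$
Then $\|z_{k+1}-x_k\|\le\beta_k\|h_k\|/\kappa$. Moreover, for all $v_1,\dots,v_K\in\Omega$,
$$\sum_{k=1}^K\tau_k\Big(\langle h_k,x_k-v_k\rangle-\frac{\beta_k}{2\kappa}\|h_k\|^2\Big)\le Lq_K\Big(r+\sum_{k<K}\|v_{k+1}-v_k\|\Big).$$

*Proof:* See Appendix B. ∎

The next lemma reduces both performance measures to the tracking error
$$\Delta_T=\sum_{t=1}^T\|x_t-x_t^*\|^2 .$$
Its regret half is [1, Eq. (10)]. Its violation half makes a separate dual argument unnecessary.

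*Lemma 3:* Under Assumptions 2 and 3, any decisions $x_t\in\Omega$ satisfy
$$|Reg_i(T)|\le C_j\sqrt{T\Delta_T},\qquad Rg(T)\le\sum_{t=1}^T\|[g_t(x_t)]_+\|\le C_g\sqrt{NT\Delta_T}.$$
In particular, $\Delta_T=\mathcal O(S_T)$ implies both (4) and (5).

*Proof:* The function $f_t^i(\cdot,x_t^{-i*})$ is $C_j$-Lipschitz. Since $g_t(x_t^*)\le0$,
$$\|[g_t(x_t)]_+\|\le\|g_t(x_t)-g_t(x_t^*)\|\le\sqrt NC_g\|x_t-x_t^*\|.$$
Sum over $t$ and apply the Cauchy–Schwarz inequality. For (5), use $T\le\gamma_T^{-2}\sum_{t=1}^T\gamma_t^2$. ∎

Both theorems rest on one inequality. Take $x\in\Omega$, any $\nu^i$ and any $\lambda^i\ge0$, and let $h^i=\nabla J_t^i(x^i,\nu^i)+\nabla g_t^i(x^i)^T\lambda^i$. Strong monotonicity gives $\mu\|x-x_t^*\|^2\le\langle F_t(x)-F_t(x_t^*),x-x_t^*\rangle$. Replace $F_t(x)$ by $h$, using Assumption 3(ii) and the convexity of $g_t^i$. This yields
$$\begin{aligned}
\mu\|x-x_t^*\|^2\le{}&\langle h,x-x_t^*\rangle+\langle F_t(x_t^*),x_t^*-x\rangle\\
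&+\sum_i\langle\lambda^i,g_t^i(x_t^{i*})-g_t^i(x^i)\rangle+lr\sum_i\|\nu^i-\sigma(x)\|.
\end{aligned} \tag{6}$$

**Theorem 1:** Suppose Assumptions 1–4 hold. For every GNE sequence, Algorithm 1 satisfies
$$\Delta_T\le C\Big(S_T+\sum_{t=1}^T\rho_t^2\Big). \tag{7}$$
Hence (4) and (5) hold with $S_T+\sum_{t\le T}\rho_t^2$ in place of $S_T$. They hold as stated whenever $\sum_{t\le T}\rho_t^2=\mathcal O(S_T)$.

*Proof:* Write $\lambda_t^i=\gamma_t\tilde u_{t+1}^i\ge0$.

*Step 1: bounds on the iterates.* We have $\|y_{t+1}^i\|\le Y:=B_g+C_gr$, so $|u_{t+1}|\le(1-\gamma_t^2)|u_t|+\gamma_tNY$. Since $\gamma_t$ is non-increasing, induction gives $\gamma_t|u_t|\le NY$. Thus $\gamma_t\hat u_{t+1}^i$ and $\lambda_t^i$ are bounded.

Now $u_{t+1}^i=[\hat u_{t+1}^i+\gamma_t(y_{t+1}^i-\gamma_t\hat u_{t+1}^i)]_+$ with $\hat u_{t+1}^i\ge0$. Therefore $|u_{t+1}-A_tu_t|\le C\gamma_t$. Also $|s_{t+1}-A_ts_t|\le C\alpha_t$, and $\bar s_t=\sigma(x_t)$ by column-stochasticity. By Lemma 1, the consensus error
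$$\varepsilon_t=\sum_i\big(\|\hat\sigma_{t+1}^i-\sigma(x_t)\|+\|\tilde u_{t+1}^i-\bar u_t\|\big)$$
satisfies $\varepsilon_t\le C$ and $\sum_{t=1}^T\varepsilon_t\le CS_T$. It follows that $\|h_t\|\le C$. Lemma 2 then gives $\|y_{t+1}^i-g_t^i(x_t^i)\|\le C\alpha_t$.

*Step 2: the multiplier terms.* Let $E_t=\sum_i\|u_t^i\|^2/w_t^i$. By the Cauchy–Schwarz inequality,
$$\frac{\|\hat u_{t+1}^i\|^2}{w_{t+1}^i}\le\sum_j[A_t]_{ij}\frac{\|u_t^j\|^2}{w_t^j},$$
and the right sides sum over $i$ to $E_t$. The dual update gives
$$\|u_{t+1}^i\|^2\le\|\hat u_{t+1}^i\|^2+2\gamma_t\langle\hat u_{t+1}^i,y_{t+1}^i\rangle+C\gamma_t^2 .$$
Divide by $w_{t+1}^i\ge\delta$, sum over $i$, and replace $y_{t+1}^i$ by $g_t^i(x_t^i)$ using Step 1:
$$-\sum_i\langle\lambda_t^i,g_t^i(x_t^i)\rangle\le\tfrac12(E_t-E_{t+1})+C(\alpha_t+\gamma_t). \tag{8}$$
Since $\bar u_t\ge0$ and $g_t(x_t^*)\le0$, we also have
$$\sum_i\langle\lambda_t^i,g_t^i(x_t^{i*})\rangle\le\gamma_t\sum_i\langle\tilde u_{t+1}^i-\bar u_t,g_t^i(x_t^{i*})\rangle\le B_g\varepsilon_t. \tag{9}$$

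*Step 3: summation.* Insert (1), (8) and (9) into (6) at $x=x_t$. Using $\rho\, s\le\frac\mu2s^2+\frac{\rho^2}{2\mu}$, we obtain
$$\frac\mu2\|x_t-x_t^*\|^2\le\langle h_t,x_t-x_t^*\rangle+\frac{\rho_t^2}{2\mu}+\frac{E_t-E_{t+1}}2+C(\alpha_t+\gamma_t+\varepsilon_t).$$
Sum over $t=1,\dots,T$. Lemma 2, with $\tau_t=1$ and $\beta_t=\theta_t=\alpha_t$, bounds the sum of the first terms on the right by $CS_T$. The energies telescope to at most $E_1/2\le C$. This proves (7), and Lemma 3 gives the remaining claims. ∎

*Remark 1:* Inequality (20) of [1] uses condition (2) with $\lambda_t^*=\gamma_tu_t^*$, together with a bound $\|u_t^*\|\le B_u$. Slater's condition bounds $\lambda_t^*$, but it does not bound $\lambda_t^*/\gamma_t$. That step therefore assumes $\|\lambda_t^*\|=\mathcal O(\gamma_t)$. Theorem 1 gives (4) and (5) under this hypothesis, and even under $\|\lambda_t^*\|^2=\mathcal O(\alpha_t+\gamma_t)$. For vanishing stepsizes these conditions are restrictive, since they force the multipliers to vanish. The next theorem needs no such condition.

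**Theorem 2:** Suppose Assumptions 1–5 hold. Algorithm 2 satisfies
$$\Delta_T\le C\Big(\frac{V_T+1}{\alpha_T^2}+\sum_{t=1}^T\alpha_t\Big). \tag{10}$$
Hence it satisfies (4) and (5) for every choice of $\gamma_t$.

*Proof:* *Step 1: one block.* Fix $k$ and abbreviate $t=t_k$, $a=a_k$ and $x=\xi_k$. Put
$$G=g_t(x)/N,\qquad \lambda=[G]_+/a,\qquad P=\|[G]_+\|\le B_g .$$
Apply Lemma 1 from time $t_k$, with no perturbation. The estimates $(\nu^i,G^i)$ differ from $(\sigma(x),G)$ by at most $C\eta^{\tau_k}\le C\tau_k^{-4}\le Ca^2$. Thus $\|\lambda^i-\lambda\|\le Ca$ and $\|h_k\|\le C(1+P/a)$.

In (6), the second term on the right is at most $N\Lambda P$, by (3). The third is at most
$$\langle\lambda,g_t(x_t^*)-g_t(x)\rangle+Ca\le-NP^2/a+Ca,$$
and the fourth is at most $Ca$. Next, Young's inequality and $P\le B_g$ give
$$\frac{a^{3/2}}{2\kappa}\|h_k\|^2\le Ca+\frac{CP^2}{\sqrt a}\le Ca+\frac{P^2}{2a}+CP .$$
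The terms involving $P$ total at most $CP-P^2/(2a)\le C^2a/2$. Therefore
$$\mu\|\xi_k-x_{t_k}^*\|^2\le\langle h_k,\xi_k-x_{t_k}^*\rangle-\frac{a_k^{3/2}}{2\kappa}\|h_k\|^2+Ca_k. \tag{11}$$

*Step 2: summation.* Let block $K$ contain round $T$. Multiply (11) by $\tau_k$ and apply Lemma 2 with $\theta_k=1$, $\beta_k=a_k^{3/2}$ and $v_k=x_{t_k}^*$. The sequences $\tau_k$ and $q_k$ are non-decreasing, and $\tau_K\le q_K\le2/\alpha_T^2$. Hence
$$\sum_{k\le K}\tau_k\|\xi_k-x_{t_k}^*\|^2\le C\frac{V_T+1}{\alpha_T^2}+C\sum_{k\le K}\tau_ka_k .$$
In block $k$ we have $\alpha_t\ge a_{k+1}$, so
$$\sum_{k\le K}\tau_ka_k\le\sum_{t=1}^T\alpha_t+\tau_K\Big(a_K+\sum_{k<K}(a_k-a_{k+1})\Big)\le\sum_{t=1}^T\alpha_t+\tau_K .$$
Finally, for $t$ in block $k$,
$$\|x_t-x_t^*\|^2\le\|\xi_k-x_{t_k}^*\|^2+2r\|x_t^*-x_{t_k}^*\|.$$
The last terms sum over $t\le T$ to at most $2r\tau_KV_T$. This proves (10), and Lemma 3 gives (4) and (5). ∎

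*Corollary 1:* Suppose Assumptions 1–5 hold, and run Algorithm 2 with $\alpha_t=t^{-\omega}$, where $0<\omega<\frac12$. Then $|Reg_i(T)|$ and $Rg(T)$ are
$$\mathcal O\big(T^{\frac12+\omega}\sqrt{V_T+1}+T^{1-\frac\omega2}\big).$$
They are sublinear if $V_T=o(T^{1-2\omega})$.

*Proof:* Combine (10) and Lemma 3 with $\sum_{t\le T}t^{-\omega}=\mathcal O(T^{1-\omega})$. ∎

*Remark 2:* Every algorithm needs some restriction on the choice of $x_t^*$. Take $N=2$, $\Omega_i=[-1,1]$, $f_t^i=\frac12(x^i-1)^2$ and $g_t^i=x^i$. Both $(1,-1)$ and $(-1,1)$ are GNEs. Sublinear regret against both forces $\sum_{t\le T}(1-x_t^i)^2=o(T)$ for $i=1,2$. Then $Rg(T)=2T-o(T)$.

## IV. COUNTEREXAMPLE

Let $N=2$, and take any graph sequence satisfying Assumption 4. With $\delta$ from Lemma 1, put $c=1+1/\delta$. For $b\in(0,1]$, consider the time-invariant game with $\Omega_i=[-1,b]$, $\psi_i(x)=x$ and
$$J^1=\tfrac12(x^1-cb)^2,\qquad J^2=2(x^2-\sigma)^2,\qquad g^1(x^1)=x^1,\qquad g^2(x^2)=0 .$$
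Superscripts on $x$ are player indices. Since $\sigma=(x^1+x^2)/2$, we have $f^2=\frac12(x^2-x^1)^2$ and $\nabla J^2(x^2,\nu)=2(x^2-\nu)$.

The pseudo-gradient $F(x)=(x^1-cb,\;x^2-x^1)$ is $\frac12$-strongly monotone. Assumptions 2 and 3 hold with constants independent of $b$, and Slater's condition holds. Take any mirror maps satisfying Assumption 1, for instance $\varphi_i(x)=x^2/2$.

Player 1 is confined to $[-1,0]$ and chooses $0$, and player 2 copies it. Hence $x^*=(0,0)$ is the only GNE and $V_T=0$. Assumption 5 holds with $\lambda_t^*=cb$, and $\rho_t=cb$.

**Proposition 1:** In this game, Algorithm 1 started from $x_0=(b,b)$ satisfies, for all non-increasing stepsizes,
$$Reg_2(T)=\tfrac12b^2T,\qquad Rg(T)=bT .$$
Consequently, both bounds of [1, Theorem 1] are false.

*Proof:* We show by induction that
$$x_t=(b,b),\qquad s_t=bw_t,\qquad u_t^1+u_t^2\le b/\gamma_t .$$
This holds at $t=0$. Suppose it holds at $t$. Then $\hat\sigma_{t+1}^i=b$ and $\gamma_t\tilde u_{t+1}^1\le b/\delta$. Therefore
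$$h_t^1\le b-cb+b/\delta=0,\qquad h_t^2=0 .$$
Both terms in each mirror step are thus minimized at the right endpoint $b$. So $z_{t+1}=x_{t+1}=(b,b)$, $s_{t+1}=bw_{t+1}$ and $y_{t+1}=(b,0)$. Finally,
$$u_{t+1}^1+u_{t+1}^2\le(1-\gamma_t^2)\frac b{\gamma_t}+\gamma_tb=\frac b{\gamma_t}\le\frac b{\gamma_{t+1}},$$
which closes the induction.

Each round contributes $b^2/2$ to $Reg_2$ and $b$ to $Rg$. For $\alpha_t=\gamma_t=(t+2)^{-1/4}$, however, $S_T=\mathcal O(T^{3/4})$. The right sides of (4) and (5) are then both $\mathcal O(T^{7/8})$. ∎

The same game refutes [1, Corollary 1]. It also has $\Delta_T=2b^2T=2c^{-2}\sum_{t\le T}\rho_t^2$ for every $b\in(0,1]$. So the extra term in (7) has the right order.

*Remark 3:* Rescaling the multiplier in $h_t^i$ does not repair (4). Take $b=1$, $[A_t]_{ij}=\frac12$ and $\alpha_t=\gamma_t=(t+2)^{-1/4}$. Use the constraints $g_t^1=(x^1,-1)$ and $g_t^2=(0,-1)$ for even $t$, with the two components exchanged for odd $t$. The feasible set and the GNE are unchanged.

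A component of the dual variable that is raised in one round has average $\gamma_t/2\le\gamma_{t+1}$. The value $-1$ therefore resets it to zero in the next round. By induction, $\nabla g_t^i(x_t^i)^T\tilde u_{t+1}^i=0$ and $x_t=(1,1)$ for all $t$. Thus $Reg_2(T)=T/2$, whatever factor replaces $\gamma_t$ in $h_t^i$.

## V. CONCLUSIONS

The main theorem of [1] is false under its stated assumptions. Under those assumptions, its algorithm satisfies the bounds with the additional term $\sum_t\rho_t^2$. The original bounds hold for Algorithm 2, relative to variational equilibria with uniformly bounded multipliers. In both cases, a single tracking estimate controls the regret and the constraint violation.

## APPENDIX

### A. Proof of Lemma 1

Let $M=NB$ and $\delta=\varpi^M$. Because of the self-weights, the set of nodes reached from a given node never shrinks. It gains a node every $B$ rounds until it contains all nodes. Hence every product $\Pi$ of $M$ consecutive matrices has all entries at least $\delta$. Since $\sum_iw_t^i=N$, this gives $w_t^i\ge\delta$ for $t\ge M$. For $t<M$, we have $w_t^i\ge\varpi^t\ge\delta$.

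If $\sum_i\pi^i=0$, then
$$|\Pi\pi|=|(\Pi-\delta1_N1_N^T)\pi|\le(1-\delta)|\pi|,$$
because $\Pi-\delta1_N1_N^T$ is nonnegative with column sums $1-N\delta$. A single $A_t$ preserves sums and does not increase $|\cdot|$. With $\eta=(1-\delta)^{1/M}$, any $k$ consecutive matrices therefore multiply the norm of a zero-sum family by at most $\eta^k/(1-\delta)$.

The family $\pi_t^i=p_t^i-w_t^i\bar p_t$ has zero sum, satisfies $|\pi_0|\le2|p_0|$, and obeys
$$\pi_{t+1}=A_t\pi_t+(e_{t+1}-w_{t+1}\bar e_{t+1}).$$
The last bracket has zero sum and norm at most $2|e_{t+1}|$. Unrolling gives
$$|\pi_t|\le\frac2{1-\delta}\Big(\eta^t|p_0|+\sum_{s=1}^t\eta^{t-s}|e_s|\Big).$$
The sum to be bounded equals $\sum_i\|(A_t\pi_t)^i\|/w_{t+1}^i$, which is at most $|\pi_t|/\delta$. ∎

### B. Proof of Lemma 2

The optimality condition for $z_{k+1}$ and the three-point identity give, for $v\in\Omega$,
$$\beta_k\langle h_k,z_{k+1}-v\rangle\le D(v,x_k)-D(v,z_{k+1})-D(z_{k+1},x_k).$$
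Taking $v=x_k$ gives $\kappa\|z_{k+1}-x_k\|^2\le\beta_k\|h_k\|\|z_{k+1}-x_k\|$, which is the first claim.

Now take $v=v_k$, and add the inequality
$$\beta_k\langle h_k,x_k-z_{k+1}\rangle\le D(z_{k+1},x_k)+\frac{\beta_k^2}{2\kappa}\|h_k\|^2 .$$
By convexity of $D(v_k,\cdot)$,
$$\langle h_k,x_k-v_k\rangle-\frac{\beta_k}{2\kappa}\|h_k\|^2\le\frac{D(v_k,x_k)-D(v_k,z_{k+1})}{\beta_k}\le\frac{D(v_k,x_k)-D(v_k,x_{k+1})}{\theta_k\beta_k}.$$
Put $v_{K+1}=v_K$ and $d_k=D(v_k,x_k)\in[0,Lr]$. The last numerator is at most $d_k-d_{k+1}+L\|v_{k+1}-v_k\|$. Multiply by $\tau_k$ and sum over $k$. Since $q_k$ is non-decreasing, summation by parts gives $\sum_{k\le K}q_k(d_k-d_{k+1})\le Lrq_K$, and the second claim follows. ∎
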